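# Gradient complexity of approximate local minimizers for nonconvex–nonconcave minimax problems: from logarithmic to almost linear in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling methods for minimax problems return Clarke stationary points of the value function $V$, and these may be saddle points. We study the cost of escaping them. Call $x$ an $\epsilon$-local minimizer if, for some radius $r\le1$, no feasible point within distance $r$ lowers $V$ by more than $\epsilon r^2$. Let the outer variable range over the unit ball of $\mathbb R^n$ and the inner variable over a fixed compact convex set with more than one point. Let the objective, its gradient and its Hessian be Lipschitz with a fixed constant. For every sufficiently small fixed $\epsilon$, we prove that $\Theta(\log n)$ gradient queries are necessary and sufficient, without any concavity or nondegeneracy condition. For $\epsilon=(\log n)^{-A}$ with $A>7$, every randomized algorithm needs $n^{A/(A+14)-o(1)}$ queries, while $n\,\mathrm{polylog}(n)$ suffice. The lower bound holds even if the inner variable is a scalar and the inner problem is solved exactly. Hence the $\mathrm{poly}(1/\epsilon,\log n)$ guarantees for escaping smooth saddle points do not extend to minimax value functions.

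**Key words:** nonconvex–nonconcave minimax problems, value function, saddle points, query complexity

## 1. Introduction

This paper concerns the minimax problem

$$\min_{x\in\mathcal X}V(x),\qquad V(x):=\max_{y\in\mathcal Y}f(x,y),\tag{P}$$

where $\mathcal X$ is the closed unit ball of $\mathbb R^n$, $n\ge2$, and $\mathcal Y\subset\mathbb R^m$ is nonempty, compact and convex. The function $f$ is smooth, and no convexity or concavity is assumed. We are interested in problems with many decision variables and few adversarial parameters.

Luo et al. (2026) replace $\mathcal Y$ by a finite sample and attach a majorant of $f$ to each sample point. This approximates $V$ to second order in the coverage radius. Their smoothing method then finds an approximate Clarke stationary point of the sampled problem. Their own test problem shows what stationarity leaves open.

**Example 1.** With $m=2$, the toy objective of Luo et al. (2026, Section 4.1) is

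$$f(x,y)=\tfrac15\big((x_1^2-x_2^2)y_1+2x_1x_2y_2\big)-\sin y_1-\cos y_2,\qquad \mathcal Y=[-\pi,\pi]^2 .$$

In polar coordinates $x=\varrho(\cos\varphi,\sin\varphi)$,

$$V(x)=2+\tfrac{\pi}{10}\varrho^2\big(2|\sin2\varphi|-\cos2\varphi\big)+O(\varrho^4).$$

The origin is stationary for $V$ and for every sampled model, but it is not a local minimizer. Descent to second order requires $|\tan2\varphi|<1/2$. The bottom eigenvectors of $\nabla^2_{xx}f$ at the two inner maximizers satisfy $|\tan2\varphi|=2$, so both are ascent directions of $V$.

For smooth minimization, perturbed gradient descent escapes saddle points with $\mathrm{poly}(1/\epsilon,\log n)$ gradients (Jin et al. 2017). Similar guarantees hold for minimax problems that are strongly concave in $y$, because $V$ is then smooth (Luo et al. 2022). For nonsmooth functions, Davis et al. (2022) obtain such bounds when the Moreau envelope has a Lipschitz Hessian near its critical points. Value functions need not have this property.

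Without such structure, dimension-free bounds are known for first-order stationarity (Drusvyatskiy and Paquette 2019, Jin et al. 2020, Pan et al. 2026). Higher-order criteria are treated by Cartis et al. (2022), using complete derivative tensors. Hu and Simchi-Levi (2026) study convergence to local minimax points, a notion that is also local in $y$. Testing local optimality is NP-hard (Murty and Kabadi 1987), but this concerns arithmetic and gives no lower bound on the number of gradients. We therefore ask:

> *How many gradients does it take to escape the saddle points of a minimax value function in high dimension?*

We work under the following condition, which implies Assumption 1 of Luo et al. (2026).

**Assumption 1.** The function $f$ is $C^2$ near $\mathcal X\times\mathcal Y$, and $f$, $\nabla f$ and $\nabla^2f$ are $L$-Lipschitz on $\mathcal X\times\mathcal Y$.

### 1.1. Contributions

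Fix $L$ and a set $\mathcal Y$ with more than one point. We show that the number of gradient queries needed for an $\epsilon$-local minimizer changes character at inverse polylogarithmic accuracy.

| Accuracy | Randomized query complexity |
|---|---|
| $\epsilon$ small and fixed | $\Theta(\log n)$ |
| $\epsilon=(\log n)^{-a}$, $0<a<1/6$ | $n^{o(1)}$ |
| $\epsilon=(\log n)^{-A}$, $A>7$ | between $n^{A/(A+14)-o(1)}$ and $n\,\mathrm{polylog}(n)$ |

The last row is the main result. As $A$ grows, no method is much better than assembling whole Hessians from $n$ gradients each. The hard instances are high-dimensional relatives of Example 1, quadratic in $x$ and trigonometric in $y$. The bound persists if every query reveals the data at all $y\in\mathcal Y$, so better sampling, majorants or smoothing cannot remove it. It also holds at constant accuracy for objectives linear in $y$, when $m$ is polylogarithmic in $n$.

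The upper bounds come from a method that solves systems of nonconvex quadratic inequalities to fixed accuracy with $O(\log n)$ matrix–vector products. It needs no active manifold, strict complementarity or Polyak–Łojasiewicz condition.

The closest earlier lower bound is due to Simchowitz et al. (2018). They show that finding the spike of one random matrix takes logarithmically many products. Our $\Omega(\log n)$ bound is essentially theirs, and we borrow their use of Gaussian conditioning and truncated likelihood ratios. Linear lower bounds for one matrix are known at polynomially small accuracy (Braverman et al. 2020). We use an unbalanced form of the spiked tensor model of Montanari and Richard (2014). The new step is a resolvent estimate showing that adaptive queries cannot amplify its spike. The estimate is inspired by the width bounds of Nisan (1991), and it interpolates between row and column norms as in Pisier (1996).

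The algorithm combines multiplicative weights (Arora et al. 2012) with an alternative between correlation and rounding, in the spirit of Frieze and Kannan (1999) and Barak et al. (2011). Earlier methods for a fixed number of quadratic constraints run in polynomial time but read all matrix entries (Barvinok 1993, Bienstock 2016).

### 1.2. Notations and definitions

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $[N]=\{1,\dots,N\}$, and $\Pi_{\mathcal X}$ for the projection onto $\mathcal X$. The positive constants $c$ and $C$ may change from line to line. They are absolute unless a dependence is stated.

**Definition 1.** A point $x\in\mathcal X$ is an *$\epsilon$-local minimizer with radius $r$* if

$$V(x')\ge V(x)-\epsilon r^2\qquad\text{for all }x'\in\mathcal X\text{ with }\|x'-x\|\le r .$$

It is an *$\epsilon$-local minimizer* if this holds for some $r\in(0,1]$.

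This is a criterion of the type used by Cartis et al. (2022), and every local minimizer satisfies it. Minimizing $V+2\epsilon r\|\cdot-x\|$ over the feasible part of the ball shows that $x$ lies within $r/2$ of a $2\epsilon r$-Clarke stationary point. If the ball lies in $\mathcal X$ and $V$ has a Lipschitz Hessian there, the criterion also gives $\nabla^2V(x)\succeq-(2\epsilon+O(r))I$. Our lower bounds let the algorithm choose any radius.

**Definition 2.** A *gradient query* at $(x,y)\in\mathcal X\times\mathcal Y$ returns $f(x,y)$ and $\nabla_xf(x,y)$. A *slice query* at $(x,w)\in\mathcal X\times\mathbb R^n$ returns $f$, $\nabla f$, $\nabla^2_{xy}f$ and $\nabla^2_{xx}f\,w$ at $(x,y)$ for every $y\in\mathcal Y$.

One slice query determines $V(x)$ and all inner maximizers.

**Definition 3.** For given $L$ and $\mathcal Y$, let $Q(n,\epsilon)$ be the least worst-case number of gradient queries with which a randomized algorithm returns an $\epsilon$-local minimizer with probability at least $2/3$, for every $f$ satisfying Assumption 1. Algorithms are measurable and use exact real arithmetic.

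### 1.3. Organization

Section 2 contains the lower bounds. Section 3 contains the algorithm and the resulting bounds on $Q$. Section 4 concludes. The proofs are in Appendices A and B.

## 2. Hidden descent directions and query lower bounds

We first show that a planted vector is hard to find by matrix–vector products. We then build value functions in which every descent direction from the origin is correlated with that vector.

### 2.1. Preliminaries

A GOE matrix is a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent centered Gaussians, with variance $2/n$ on the diagonal and $1/n$ off it. We use four known facts.

**(F1)** (Davidson and Szarek 2001.) A GOE matrix satisfies $\mathbb P(\|W\|>2+t)\le2e^{-nt^2/4}$. An $n\times k$ standard Gaussian matrix has expected norm at most $\sqrt n+\sqrt k$. If $k\le n$, its singular values lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$.

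**(F2)** (Tropp 2012.) Let $B_t$ be fixed $q\times q$ matrices, let $\sigma_t$ be independent uniform signs, and let $v=\max\{\|\sum B_tB_t^\top\|,\|\sum B_t^\top B_t\|\}$. Then $\mathbb P(\|\sum\sigma_tB_t\|\ge a)\le2q\,e^{-a^2/(2v)}$.

**(F3)** For positive definite $A,B$ and $\gamma\in[0,1]$, we have $\|A^\gamma TB^{-\gamma}\|\le\|T\|^{1-\gamma}\|ATB^{-1}\|^\gamma$. This is the three-lines theorem applied to $z\mapsto A^zTB^{-z}$.

**(F4)** (Bobkov and Ledoux 2000.) Suppose a probability density on a convex set is proportional to $e^{-\Psi}$ with $\nabla^2\Psi\succeq\lambda I$. Then every 1-Lipschitz function $g$ satisfies $\mathbb Ee^{t(g-\mathbb Eg)}\le e^{t^2/(2\lambda)}$.

### 2.2. A spike with a hidden key

Let $W_1,\dots,W_D$ be GOE matrices, let $u\sim N(0,I/n)$, and let the *key* $s$ be uniform on $\{\pm D^{-1/2}\}^D$. All of these are independent. Put

$$Z_t:=W_t+\mu s_t\,uu^\top,\qquad t\in[D],\qquad\mu:=10.\tag{1}$$

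A *product query* at $v\in\mathbb R^n$ returns $Z_1v,\dots,Z_Dv$.

With the key, power iteration on $\sum_ts_tZ_t$ finds a vector correlated with $u$ in $O(\log n)$ queries. Without it, an algorithm must combine earlier answers using coefficient matrices $C_t$ that are nearly independent of $s$. Informally, the vector $b$ of overlaps between its queries and $u$ then obeys $b\approx\mu\sum_ts_tC_tb+\text{noise}$. The next lemma bounds the gain of every such recursion. It is proved in Appendix A.1.

**Lemma 1.** *Let $\gamma\in(0,1/2]$, and let $C_1,\dots,C_D$ be fixed $q\times q$ matrices with $\|[C_1\ \cdots\ C_D]\|\le2$. With probability at least $1-2q\exp(-D^\gamma/6400)$ over $s$,*

$$\Big\|\Big(I-\mu\sum_ts_tC_t\Big)^{-1}\Big\|\le2(2q)^{\gamma/2}.$$

Appendix A.2 turns this into a statement about arbitrary adaptive algorithms.

**Proposition 1.** *Fix $\gamma\in(0,1/2]$, and suppose that either*

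1. *$D=1$ and $q\le(\log n)/20$, or*
2. *$(12800\log n)^{1/\gamma}\le D\le(\log n)^{2/\gamma}$ and $q\le3n^{1/(1+4\gamma)}$.*

*For any algorithm making $q$ product queries to (1), the projection of $u$ onto the span of the queries has norm at most $1/10$ with probability $1-o(1)$. The $o(1)$ term is uniform over algorithms as $n\to\infty$.*

### 2.3. Lower bounds for problem (P)

Use model (1) with matrices of size $n'=n-D-1$. Write $x=(z,a,x_0)\in\mathbb R^{n'}\times\mathbb R^D\times\mathbb R$, and define the quadratic maps

$$\psi(z):=(z^\top Z_tz)_{t\in[D]},\qquad e(x):=\big(\psi(z)-6x_0a,\ \|z\|^2-x_0^2,\ \|a\|^2-x_0^2\big)\in\mathbb R^{D+2}.$$

The map $e$ has a nontrivial zero, and it is small only where $z$ is correlated with $u$. Appendix A.3 proves the following precise version.

**Lemma 2.** *If $D=o(n)$, the following statements hold with probability $1-o(1)$.*

(a) *For every $\xi\in\mathbb R^{D+2}$, the symmetric matrix of the quadratic form $\langle\xi,e(\cdot)\rangle$ has norm at most $20\|\xi\|$.*

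(b) *Some unit vector $x^*$ satisfies $e(x^*)=0$.*

(c) *If $|\langle u,z\rangle|\le\|z\|/10$, then $\|e(x)\|\ge\|x\|^2/20$.*

The hard objectives are

$$f(x,y)=\alpha\Big(\langle\xi(y),e(x)\rangle-\tfrac1{100}\|x\|^2\Big).\tag{2}$$

For a general set $\mathcal Y$ we take $\xi(y)=(\sin(t\vartheta(y)))_{t\in[D+2]}$, where $\vartheta$ is an affine function with $\vartheta(\mathcal Y)=[-\pi,\pi]$. For the unit ball of $\mathbb R^{D+2}$ we may take $\xi(y)=y$. The resulting theorem is proved in Appendix A.4.

**Theorem 1.** *Fix $L>0$ and $\gamma\in(0,1/2]$, and let $n$ be sufficiently large. Consider a randomized algorithm that returns an $\epsilon$-local minimizer with probability at least $2/3$ for every $f$ satisfying Assumption 1. In (a) and (b), $\mathcal Y$ is fixed and has more than one point, and $c>0$ depends only on $\mathcal Y$ and $\gamma$.*

(a) *If $\epsilon\le cL$, the algorithm needs at least $(\log n)/50$ slice queries.*

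(b) *If $\epsilon\le cL(\log n)^{-7/(2\gamma)}$, it needs at least $n^{1/(1+4\gamma)}$ slice queries.*

(c) *Let $\mathcal Y$ be the unit ball of dimension $m=\lceil(12800\log n)^{1/\gamma}\rceil+2$. If $\epsilon\le cL$ for an absolute constant $c$, it needs at least $n^{1/(1+4\gamma)}$ slice queries, even on objectives that are affine in $y$.*

**Remark 1.** In the instances (2), the origin is Clarke stationary and $V$ has negative curvature along $x^*$. The proof shows that the algorithm finds no point of lower value than the origin. Part (c) also separates the two orders of optimality for nonconvex–concave problems, where first-order stationarity costs $O(\epsilon^{-3})$ queries in every dimension (Pan et al. 2026).

## 3. A sampled branching method

We now show that the dependence on $n$ is logarithmic at fixed accuracy. After dividing $f$ and $\epsilon$ by $L$, we describe the method for $L=1$ and $\epsilon\le1$.

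### 3.1. Algorithm framework

Set $r=\epsilon/36$ and $\beta=\epsilon r^2/4$. Choose $y_1,\dots,y_N\in\mathcal Y$ with coverage radius at most $\beta$ and $N\le(1+2\operatorname{diam}(\mathcal Y)/\beta)^m$. Let $\overline V(x)=\max_jf(x,y_j)$. At an iterate $x$, define

$$\begin{aligned}\phi_j(d)&:=\frac{f(x,y_j)-\overline V(x)}{r^2}+\frac{\langle\nabla_xf(x,y_j),d\rangle}{r}+\frac12d^\top\nabla^2_{xx}f(x,y_j)d+\frac\epsilon2,\quad j\in[N],\\ \phi_{N+1}(d)&:=\frac{\|x+rd\|^2-1}{r^2}.\end{aligned}\tag{3}$$

The inequalities $\phi_j(d)\le0$ ask for a feasible step that decreases the sampled quadratic model.

Products with the Hessians can be computed to any prescribed accuracy by two gradient queries. Indeed, for $\|v\|\le1$ and $\tau\in(0,1)$, the points $x_\tau=(1-\tau)x$ and $x_\tau+\tau v$ lie in $\mathcal X$, and

$$\Big\|\frac{\nabla_xf(x_\tau+\tau v,y)-\nabla_xf(x_\tau,y)}{\tau}-\nabla^2_{xx}f(x,y)v\Big\|\le2\tau.\tag{4}$$

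We use these products in the following form of the power method (cf. Kuczyński and Woźniakowski 1992). Appendix B.1 gives a proof that allows for inexact products.

**Lemma 3.** *Let $A$ be symmetric with $\|A\|\le1$, let $\mathcal U$ be a subspace, and let $\zeta,\delta\in(0,1/2)$. With $O(\zeta^{-1}\log(n/(\zeta\delta)))$ sufficiently accurate products, one can compute a zero or unit vector $w\perp\mathcal U$ such that, with probability at least $1-\delta$,*

$$w^\top Aw\le\min\{v^\top Av:\ v\perp\mathcal U,\ \|v\|\le1\}+\zeta .$$

Algorithm 1 treats a general system $\phi_j(d)=c_j+\langle g_j,d\rangle+d^\top A_jd\le0$, $j\in[J]$. Here $J\ge2$, the $A_j$ are symmetric with $\|A_j\|\le1$, and $\|g_j\|\le G$ with $G\ge1$. For a tolerance $\eta\in(0,1]$ and a large absolute constant $C_0$, put

$$\zeta=\frac\eta{12},\qquad K=\Big\lceil\frac{C_0G^2\log J}{\zeta^2}\Big\rceil,\qquad H=\Big\lceil\frac K{\zeta^2}\Big\rceil,\qquad\delta=\frac1{4K(H+1)},\qquad\lambda=\frac{\sqrt{2\log J/K}}{10G}.$$

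Each node of a search tree holds a guess $h$ for part of a solution. The method tries to complete $h$ by a random combination of orthogonal approximate eigenvectors. If the analysis of this completion breaks down, one of the computed vectors is correlated with the missing part, and a child of $h$ is a better guess.

**Algorithm 1 (branching search for quadratic inequalities).** Replace each $c_j$ by $\max\{c_j,-G-1\}$. Starting from the root $h=0$, process every node of depth at most $H$ with $\|h\|\le2$ as follows.

1. Compute $\hat g_j$ with $\|\hat g_j-\nabla\phi_j(h)\|\le\zeta$ for all $j$.
2. For $k=1,\dots,K$:
   - Let $p_k$ be the probability vector with $p_{k,j}\propto\exp(\lambda\sum_{l<k}\hat\ell_{l,j})$.
   - Obtain $w_k$ from Lemma 3 with $A=\sum_jp_{k,j}A_j$ and $\mathcal U=\operatorname{span}\{w_l:l<k\}$.
   - Compute $\hat\ell_{k,j}$ within $\zeta$ of $\ell_{k,j}:=\phi_j(h)+w_k^\top A_jw_k$.
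3. Draw independent uniform signs $\sigma_k$ and set $d=h+K^{-1/2}\sum_k\sigma_kw_k$. Compute each $\phi_j(d)$ within $\zeta$. If all computed values are at most $\eta-\zeta$, return $d$.
4. Create the children $h\pm\zeta K^{-1/2}v/\|v\|$ for every nonzero $v$ among the $\hat g_j$ and the $w_k$.

If no node returns a vector, report failure.

**Algorithm 2 (outer loop).** Start at $x=0$ and put $T=\lfloor8/(\epsilon r^2)\rfloor+1$.

1. Run Algorithm 1 on system (3), with $J=N+1$, $G=2/r$ and $\eta=\epsilon/16$, up to $\lceil\log_2(3T)\rceil$ times independently.
2. If some run returns $d$, set $x\leftarrow\Pi_{\mathcal X}(x+rd)$ and go to Step 1. Otherwise return $x$.

### 3.2. Convergence analysis

The first result concerns the search and is proved in Appendix B.2.

**Proposition 2.** *Any vector returned by Algorithm 1 satisfies $\|d\|\le3$ and $\max_j\phi_j(d)\le\eta$. If some $d^*$ with $\|d^*\|\le1$ satisfies $\max_j\phi_j(d^*)\le0$, then a vector is returned with probability at least $1/2$. The number of matrix–vector products is at most*

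$$\exp\big(CG^2\eta^{-4}\log^2(JG/\eta)\big)\log n .$$

Appendix B.3 deduces the guarantee for problem (P).

**Theorem 2.** *Suppose that Assumption 1 holds and $0<\epsilon\le L$. With probability at least $2/3$, Algorithm 2 returns an $\epsilon$-local minimizer with radius $\epsilon/(36L)$. It can be implemented with at most*

$$\min\Big\{\exp\big(C(L/\epsilon)^6\log^2(2L/\epsilon)\big)\log n,\ \ Cn(L/\epsilon)^{3m+3}\Big\}$$

*gradient queries, where $C$ depends only on $m$ and $\operatorname{diam}(\mathcal Y)$. If a query also returns the full matrix $\nabla^2_{xx}f(x,y)$, then $C(L/\epsilon)^{3m+3}$ queries suffice for every $n$.*

Combining the two theorems gives the table in Section 1.1; see Appendix B.4.

**Corollary 1.** *Fix $L$ and a set $\mathcal Y$ with more than one point.*

(a) *For every sufficiently small fixed $\epsilon$, $Q(n,\epsilon)=\Theta(\log n)$.*

(b) *For $0<a<1/6$, $Q(n,(\log n)^{-a})=n^{o(1)}$.*

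(c) *For $A>7$, $n^{A/(A+14)-o(1)}\le Q(n,(\log n)^{-A})\le n(\log n)^{O(1)}$.*

(d) *If $Q(n,\epsilon)\le F(\epsilon)(\log n)^k$ for a fixed $k$ and all $n$ and $\epsilon$, then $F(\epsilon)\ge\exp(c\,\epsilon^{-1/7})$ for small $\epsilon$, with $c$ depending on $L$ and $\mathcal Y$.*

Part (d) shows that an exponential factor in the first bound of Theorem 2 is unavoidable. The last statement of Theorem 2 shows that it disappears when full Hessians are available.

## 4. Conclusion

Over a Euclidean ball and under Assumption 1, escaping the saddle points of a minimax value function takes logarithmically many gradients at fixed accuracy. It takes almost linearly many once the accuracy is a sufficiently high inverse power of $\log n$. The difficulty lies in combining the curvature of several active scenarios, and it remains when the inner maximization is free.

The exact location of the transition is open, since our bounds place it between $\epsilon=(\log n)^{-1/6}$ and $\epsilon=(\log n)^{-7}$. The logarithmic upper bound is proved only for the Euclidean ball, and its constant is too large for practical use.

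## Appendix A. Proofs of the Results in Section 2

### A.1. Proof of Lemma 1

Put $E_t=C_t/2$, so that $\sum_tE_tE_t^\top\preceq I$. The map $\Phi(X)=\sum_tE_t^\top XE_t$ preserves positive semidefiniteness and does not increase the trace of a positive semidefinite matrix. Hence $S:=\sum_{j\ge0}2^{-j}\Phi^j(I)$ satisfies

$$I\preceq S\preceq2qI,\qquad\Phi(S)=2(S-I)\preceq2S .$$

For $\theta\in[0,1]$, let $E_t(\theta)=S^{\theta/2}E_tS^{-\theta/2}$, and define

$$\mathrm{col}(\theta)=\Big\|\sum_tE_t(\theta)^\top E_t(\theta)\Big\|,\qquad\mathrm{row}(\theta)=\Big\|\sum_tE_t(\theta)E_t(\theta)^\top\Big\|.$$

We have $\mathrm{row}(0)\le1$ and $\mathrm{col}(1)\le2$. These give $\|E_t(0)\|^2\le1$ and $\|E_t(1)\|^2\le2$, so $\mathrm{col}(0)\le D$ and $\mathrm{row}(1)\le2D$.

Apply (F3) to the block column of the $E_t$, with $A=I_D\otimes S^{1/2}$ and $B=S^{1/2}$. Apply it also to the block row, with $A$ and $B$ exchanged. Since $\gamma\le1/2$,

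$$\mathrm{col}(\gamma)\le2^\gamma D^{1-\gamma}\le2D^{1-\gamma},\qquad\mathrm{row}(\gamma)\le(2D)^\gamma\le2D^{1-\gamma}.$$

Now use (F2) with $B_t=E_t(\gamma)/\sqrt D$, so that $v\le2D^{-\gamma}$. With the stated probability, $\|\sum_ts_tE_t(\gamma)\|\le1/40$. In that case $S^{\gamma/2}(\mu\sum_ts_tC_t)S^{-\gamma/2}$ has norm at most $1/2$. The Neumann series and the bound $\|S^{\gamma/2}\|\|S^{-\gamma/2}\|\le(2q)^{\gamma/2}$ finish the proof. ∎

### A.2. Proof of Proposition 1

By conditioning on its random seed, we may assume that the algorithm is deterministic. By Gram–Schmidt, and by replacing redundant queries with new directions, we may assume that its queries $v_1,\dots,v_q$ are orthonormal. Let $U_i=[v_1\ \cdots\ v_i]$ and $P_i=I-U_iU_i^\top$.

Set $\kappa=400^{-q}/2$ in case 1 and $\kappa=(2q)^{-\gamma}/8$ in case 2. In both cases, for large $n$,

$$qD\log^2n\le\kappa^3n.\tag{5}$$

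Let $\mathbb P_0$ be the null law, under which $Z_t=W_t$ and $s$ is drawn independently. Let $\mathcal F_i$ be generated by $s$ and the first $i$ answers. Note that $v_{i+1}$ is $\mathcal F_i$-measurable.

**Step 1: likelihood ratios.** By symmetry of $Z_t$, the new information in answer $i$ consists of $v_i^\top Z_tv_i$ and $P_iZ_tv_i$ for $t\in[D]$. Under $\mathbb P_0$ and given $\mathcal F_{i-1}$, these are independent with laws $N(0,2/n)$ and $N(0,P_i/n)$. This follows by induction, since the GOE is orthogonally invariant and its first row is independent of the complementary minor.

In model (1), given $(u,s)$, the same argument applies to the $W_t$. The two quantities are then shifted by $\mu s_tb_i^2$ and $\mu s_tb_iP_iu$, where $b_i=\langle u,v_i\rangle$. With $Z=\sum_ts_tZ_t$, the likelihood ratio $\ell_i(u)$ of answer $i$ is therefore given by

$$\log\ell_i(u)=n\mu b_i\langle P_iu,Zv_i\rangle+\tfrac n2\mu b_i^2\,v_i^\top Zv_i-\tfrac n2\mu^2b_i^2\|P_iu\|^2-\tfrac n4\mu^2b_i^4 .$$

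Gaussian integration gives $\mathbb E_0[\ell_i(u)\mid\mathcal F_{i-1}]=1$ and

$$\mathbb E_0[\ell_i(u)\ell_i(u')\mid\mathcal F_{i-1}]=\exp\big(n\mu^2\langle u,v_i\rangle\langle u',v_i\rangle\langle u,T_iu'\rangle\big),\qquad T_i:=P_i+\tfrac12v_iv_i^\top.\tag{6}$$

Write $u=U_ib+u_\perp$ with $u_\perp=P_iu$, and put $H_i=U_i^\top ZU_i$ and $F_i=P_iZU_i$. Summing the logarithms, we find that $\Lambda_i:=\ell_1\cdots\ell_i$ satisfies

$$\log\Lambda_i(u)=\tfrac n2\Big[\mu b^\top H_ib+2\mu\langle u_\perp,F_ib\rangle-\mu^2\|b\|^2\|u_\perp\|^2-\tfrac12\mu^2\|b\|^4\Big].\tag{7}$$

**Step 2: a curvature bound under the null law.** Define

$$\Gamma_i:=\big(1+\mu^2-\mu^2i/n\big)I-\mu H_i-\mu^2F_i^\top F_i,\qquad\mathcal G_i:=\{\Gamma_i\succeq\kappa I,\ \|F_i\|\le2\}\in\mathcal F_i .$$

The event $\mathcal G_0$ always holds. We claim that $\mathbb P_0(\bigcap_{i\le q}\mathcal G_i)=1-o(1)$. Put $\omega=\sqrt{qD\log n/n}$, which is $o(\kappa)$ by (5).

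Let $R_t$ be the $n\times q$ matrix with columns $P_jW_tv_j$, and let $R=[R_1\ \cdots\ R_D]$. Add $U_j\chi_{t,j}$ to column $(t,j)$, where the vectors $\chi_{t,j}\sim N(0,I_j/n)$ are independent of each other and of everything else. By Step 1, the resulting matrix $R+U_q\Xi$ has independent $N(0,1/n)$ entries.

The $q\times qD$ matrix $\Xi$ is such a Gaussian matrix with some entries set to zero. Jensen's inequality and (F1) give $\mathbb E\|\Xi\|\le2\sqrt{qD/n}=o(\omega)$. By Markov's inequality and (F1), all singular values of $R$ are $1+O(\omega)$ with probability $1-o(1)$. A Gaussian union bound also gives $\max_j|v_j^\top Zv_j|=O(\omega)$ with probability $1-o(1)$. We work on these events.

Let $C_t=U_q^\top R_t$. These matrices are strictly lower triangular, and $\|[C_1\ \cdots\ C_D]\|\le\|R\|\le2$. Under $\mathbb P_0$ they are independent of $s$. With $C_s=\sum_ts_tC_t$, we have

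$$\|(I-\mu C_s)^{-1}\|\le(2\kappa)^{-1/2}\tag{8}$$

with probability $1-o(1)$. In case 2 this is Lemma 1. In case 1 it follows from nilpotency, because $\sum_{j<q}20^j\le20^q$.

Let $\widetilde R$ consist of the first $i$ columns of $\sum_ts_tR_t$, and let $\widetilde C=U_i^\top\widetilde R$ be the leading $i\times i$ block of $C_s$. Since $\|s\|=1$, we have $\widetilde R^\top\widetilde R=I+O(\omega)$ in operator norm. Moreover,

$$H_i=\widetilde C+\widetilde C^\top+\operatorname{diag}(v_j^\top Zv_j)_{j\le i},\qquad F_i=P_i\widetilde R,\qquad F_i^\top F_i=\widetilde R^\top\widetilde R-\widetilde C^\top\widetilde C .$$

Hence $\|F_i\|\le2$ and

$$\Gamma_i=(I-\mu\widetilde C)^\top(I-\mu\widetilde C)+O(\omega).$$

By triangularity, $(I-\mu\widetilde C)^{-1}$ is the leading block of $(I-\mu C_s)^{-1}$. Thus (8) gives $\Gamma_i\succeq(2\kappa-O(\omega))I\succeq\kappa I$ for all $i\le q$. This proves the claim.

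**Step 3: the truncated posterior is sub-Gaussian.** Let $\rho=c_0\kappa$ for a small absolute constant $c_0\le1/10$. Define

$$\mathcal S_i=\{u:\|u\|\le2,\ \|U_i^\top u\|\le\rho\},\qquad M_i=\mathbb E_{u\sim N(0,I/n)}\big[\Lambda_i(u)\mathbf 1_{\mathcal S_i}(u)\big].$$

Let $\pi_i$ be the probability measure with density $\Lambda_i\mathbf 1_{\mathcal S_i}/M_i$ relative to $N(0,I/n)$. We claim that on $\mathcal G_i$,

$$\pi_i(|\langle u,v\rangle|>t)\le4e^{-c\kappa nt^2}\qquad\text{for all unit vectors }v\text{ and all }t>0,\tag{9}$$

where $c$ does not depend on $c_0$.

First omit the restriction $\|u\|\le2$. By (7), conditionally on $b$, the vector $u_\perp$ is Gaussian with covariance at most $I/n$ and mean

$$\bar u(b)=\frac{\mu F_ib}{1+\mu^2\|b\|^2}.$$

Integrating out $u_\perp$ shows that $b$ has density proportional to $e^{-n\Psi(b)/2}$ on the ball $\|b\|\le\rho$, where

$$\Psi(b)=\|b\|^2-\mu b^\top H_ib+\tfrac12\mu^2\|b\|^4-\frac{\mu^2\|F_ib\|^2}{1+\mu^2\|b\|^2}+\Big(1-\frac in\Big)\log\big(1+\mu^2\|b\|^2\big).$$

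We have $\nabla^2\Psi(0)=2\Gamma_i\succeq2\kappa I$. Apart from its quadratic term $-\mu b^\top H_ib$, the function $\Psi$ is a smooth function of $\|b\|^2$ and $\|F_ib\|^2$. Since $\|F_i\|\le2$, its third derivative is bounded on the unit ball by an absolute constant. For small $c_0$ it follows that $\nabla^2\Psi\succeq\kappa I$ whenever $\|b\|\le\rho$.

The law of $b$ is even, and $b\mapsto\langle v,U_ib+\bar u(b)\rangle$ is odd and 21-Lipschitz. By (F4) and the conditional Gaussian law of $u_\perp$, we obtain $\mathbb Ee^{t\langle u,v\rangle}\le e^{Ct^2/(\kappa n)}$. This gives (9) with 2 in place of 4.

Finally, $\mathbb E\|u\|^2\le1+401\rho^2\le2$ for small $c_0$, so $\|u\|\le2$ has probability at least $1/2$. Conditioning on this event proves (9).

**Step 4: two moments of $M_{i+1}/M_i$.** Work on $\mathcal G_i$, with $i<q$. Let $\nu$ be the unnormalized restriction of $\pi_i$ to $\mathcal S_{i+1}$. It is $\mathcal F_i$-measurable, and $M_{i+1}/M_i=\int\ell_{i+1}\,d\nu$.

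A point of $\mathcal S_i\setminus\mathcal S_{i+1}$ has $\langle u,v_j\rangle^2>\rho^2/q$ for some $j\le i+1$. By (9),

$$\mathbb E_0[M_{i+1}/M_i\mid\mathcal F_i]=\pi_i(\mathcal S_{i+1})\ge1-4q\,e^{-c\,c_0^2\kappa^3n/q}.\tag{10}$$

By (6), the conditional second moment equals $\iint e^X\,d\nu\,d\nu$, where

$$X=n\mu^2\langle u,v\rangle\langle u',v\rangle\langle u,Tu'\rangle,\qquad v=v_{i+1},\quad T=T_{i+1},\quad\|T\|\le1 .$$

Put $\varsigma^2=1/(\kappa n)$. We use $e^X\le1+X+X^2e^{|X|}$ and three consequences of (9).

- The vector $\bar m=\int\langle u,v\rangle u\,d\nu$ has inner product at most $C\varsigma^2$ with every unit vector, by the Cauchy–Schwarz inequality. Hence $\iint X=n\mu^2\langle\bar m,T\bar m\rangle\le Cn\varsigma^4$.
- For fixed $u'$ with $\|u'\|\le2$, both $\langle u,v\rangle$ and $\langle u,Tu'\rangle$ are sub-Gaussian with scale $C\varsigma$. Integrating first in $u$ and then in $u'$ gives $\iint X^4\le Cn^4\varsigma^{12}$.
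- Since $|\langle u',v\rangle|\le\rho$ on $\mathcal S_{i+1}$, we have $2|X|\le\mu^2c_0(\langle u,v\rangle^2+\langle u,Tu'\rangle^2)/\varsigma^2$. For small $c_0$, this gives $\iint e^{2|X|}\le C$.

Another application of the Cauchy–Schwarz inequality yields

$$\mathbb E_0[(M_{i+1}/M_i)^2\mid\mathcal F_i]\le1+Cn\varsigma^4+Cn^2\varsigma^6\le1+\frac C{\kappa^3n}.\tag{11}$$

**Step 5: conclusion.** Let $\tau$ be the first $i$ at which $\mathcal G_i$ fails, with $\tau=q$ if there is none. We have $M_0=\mathbb P(\|u\|\le2)=1-o(1)$. Iterating (10) and (11) for the process stopped at $\tau$, and using (5), gives

$$\mathbb E_0M_\tau\ge1-o(1),\qquad\mathbb E_0M_\tau^2\le1+o(1).$$

Thus $M_\tau\to1$ in probability. By Step 2, $\tau=q$ with probability $1-o(1)$, so $M_q\to1$ in probability as well. Since $M_q\ge0$, it follows that $\mathbb E_0M_q\ge1-o(1)$.

By the change of measure, $\mathbb E_0M_q$ is exactly the probability that $u\in\mathcal S_q$ in model (1). On that event, $\|U_q^\top u\|\le\rho\le1/10$. ∎

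### A.3. Proof of Lemma 2

For a fixed unit vector $\xi\in\mathbb R^D$, the matrix $\sum_t\xi_tW_t$ is GOE. By (F1) and a union bound, its norm is at most $5/2$ on a $1/6$-net of the sphere with at most $13^D$ points, with probability $1-o(1)$. Hence, with probability $1-o(1)$,

$$\Big\|\sum_t\xi_tW_t\Big\|\le3\|\xi\|\ \text{ for all }\xi\in\mathbb R^D,\qquad0.9\le\|u\|^2\le1.1 .$$

On this event,

$$\big\|\psi(z)-10\langle u,z\rangle^2s\big\|\le3\|z\|^2\qquad\text{for all }z.\tag{12}$$

(a) The terms containing $\psi(z)$, the terms containing $6x_0a$, and the last two coordinates of $e$ contribute at most $14\|\xi\|$, $3\|\xi\|$ and $2\|\xi\|$, respectively.

(b) By (12), $\|\psi\|\ge6$ at $u/\|u\|$, and $\|\psi\|\le3$ at unit vectors orthogonal to $u$. By continuity, some unit vector $z^*$ has $\|\psi(z^*)\|=6$. Take $x^*=(z^*,\psi(z^*)/6,1)/\sqrt3$.

(c) By homogeneity, assume $\|x\|=1$. Inequality (12) gives $\|\psi(z)\|\le4\|z\|^2$. Suppose that $\|e(x)\|<1/20$. The last two coordinates of $e$ then force each of $\|z\|^2$, $\|a\|^2$ and $x_0^2$ to lie within $1/20$ of $1/3$. Consequently,

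$$\|e(x)\|\ge6|x_0|\|a\|-4\|z\|^2\ge6\big(\tfrac13-\tfrac1{20}\big)-4\big(\tfrac13+\tfrac1{20}\big)=\tfrac16,$$

which is a contradiction. ∎

### A.4. Proof of Theorem 1

Take $D=1$ in (a), and $D=\lceil(12800\log n)^{1/\gamma}\rceil$ in (b) and (c). Consider the random objective (2) on the event of Lemma 2.

**Smoothness.** In (a) and (b), use the trigonometric choice of $\xi$. Its derivatives of orders zero to three have norm at most $C_{\mathcal Y}D^{7/2}$. By Lemma 2(a), Assumption 1 holds with $\alpha=c_{\mathcal Y}LD^{-7/2}$. In (c), use $\xi(y)=y$, for which $\alpha=cL$ is admissible. In each case, the constant in the theorem can be chosen so that $\epsilon\le\alpha/500$.

**The value function.** For both choices of $\xi$,

$$\max_{y\in\mathcal Y}\langle\xi(y),e(x)\rangle\ge\|e(x)\|/\sqrt2 .$$

In the trigonometric case this follows from Parseval's identity, because the maximum of an odd function on $[-\pi,\pi]$ equals its supremum norm. The function $V$ is homogeneous of degree two. Lemma 2 gives $V(x^*)=-\alpha/100$ and

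$$V(x)\ge\frac\alpha{100}\|x\|^2\qquad\text{whenever }|\langle u,z\rangle|\le\|z\|/10.\tag{13}$$

We show that no $x\in\mathcal X$ satisfying the condition in (13) is an $\epsilon$-local minimizer. Fix any $r\in(0,1]$.

If $\|x\|\ge r/2$, put $\theta=r/(2\|x\|)\in(0,1]$ and $x'=(1-\theta)x$. Then $\|x'-x\|=r/2$ and

$$V(x)-V(x')=(2\theta-\theta^2)V(x)\ge\theta V(x)\ge\alpha r^2/400 .$$

If $\|x\|<r/2$, put $x'=rx^*/2$. Then $\|x'-x\|<r$ and $V(x)-V(x')\ge\alpha r^2/400$. In both cases $x'\in\mathcal X$, and the decrease exceeds $\epsilon r^2$.

**Simulation.** A slice query at $(x,w)$ can be answered by two product queries, at the $z$-components of $x$ and $w$. Add one more product query at the $z$-component $\hat z$ of the output.

Suppose that the algorithm makes fewer slice queries than the theorem states. For large $n$, the total number of product queries then satisfies Proposition 1 with matrix size $n'$. With probability $1-o(1)$, the instance satisfies Assumption 1 and $|\langle u,\hat z\rangle|\le\|\hat z\|/10$, so the output is not an $\epsilon$-local minimizer. This contradicts success with probability $2/3$ on every admissible instance. ∎

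## Appendix B. Proofs of the Results in Section 3

### B.1. Proof of Lemma 3

If $\mathcal U^\perp=\{0\}$, return $0$. Otherwise let $P$ project onto $\mathcal U^\perp$, and let $\lambda_0$ be the least eigenvalue of $PAP$ on that subspace. The operator $B=2I-PAP$ has spectrum in $[1,3]$ there.

Draw a uniform unit vector $v\in\mathcal U^\perp$. With probability at least $1-\delta$, its component along a fixed top eigenvector of $B$ has magnitude at least $\delta/\sqrt n$. In that case, the normalization of $B^kv$ has squared mass at most $n\delta^{-2}(1-\zeta/12)^{2k}$ on the eigenvalues of $PAP$ above $\lambda_0+\zeta/4$. For a suitable $k=O(\zeta^{-1}\log(n/(\zeta\delta)))$, this mass is at most $\zeta/8$. The Rayleigh quotient is then at most $\lambda_0+\zeta/2$.

If each product has relative error at most $\delta'\le1$ and is projected onto $\mathcal U^\perp$, the computed vector is within $k4^k\delta'$ of $B^kv$. Since $\|B^kv\|\ge1$, the choice $\delta'=\zeta/(16k4^k)$ changes the Rayleigh quotient by at most $\zeta/4$.

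Estimate this quotient within $\zeta/4$. Return the normalized vector if the estimate is negative, and return $0$ otherwise. In both cases $w^\top Aw\le\min\{\lambda_0,0\}+\zeta$, as required. ∎

### B.2. Proof of Proposition 2

Raising $c_j$ to $-G-1$ only strengthens the inequality, and the new inequality holds on the whole unit ball. So this step preserves any solution $d^*$. The $w_k$ are orthogonal with norm at most one, so $\|d\|\le3$. The test in Step 3 gives $\phi_j(d)\le\eta$. This proves the first assertion.

Now suppose that $d^*$ exists. Then $|c_j|\le G+1$. At every processed node, $|\hat\ell_{k,j}|\le10G$, $\|\nabla\phi_j(h)\|\le5G$ and $\|\hat g_j\|\le6G$. For the analysis, we let the algorithm process the entire tree even after it finds a vector.

**A path toward $d^*$.** Put $\theta=\zeta/\sqrt K$, and at a node $h$ write $t=d^*-h$. Start at the root. If one of the unit vectors $v/\|v\|$ in Step 4 has $|\langle v/\|v\|,t\rangle|\ge\theta$, move to the corresponding child with the matching sign.

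Each move decreases $\|t\|^2$ by at least $\theta^2$. Hence $\|t\|\le1$ and $\|h\|\le2$ along the path, and the path ends after at most $\theta^{-2}\le H$ moves. Each call to Lemma 3 on the path fails with conditional probability at most $\delta$. All of them therefore succeed with probability at least $3/4$. Assume that they do, and consider the last node.

**The average of the $\ell_{k,j}$.** For $C_0$ large, $6G\theta\le\zeta$. Thus $|\langle\nabla\phi_j(h),t\rangle|\le2\zeta$ for all $j$. Expanding $\phi_j(d^*)\le0$ about $h$ gives

$$\phi_j(h)+t^\top A_jt\le2\zeta .$$

The projection of $t$ onto $\operatorname{span}\{w_1,\dots,w_K\}$ has norm at most $\theta\sqrt K=\zeta$. Let $t_k$ be the component of $t$ orthogonal to $w_1,\dots,w_{k-1}$. Then $\|t_k\|\le1$ and $|t_k^\top A_jt_k-t^\top A_jt|\le2\zeta$. Comparing $w_k$ with $t_k$ in Lemma 3 yields

$$\langle p_k,\ell_k\rangle\le5\zeta,\qquad\langle p_k,\hat\ell_k\rangle\le6\zeta .$$

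For any sequence of vectors in $[-10G,10G]^J$, the exponential weights bound (Cesa-Bianchi and Lugosi 2006, Theorem 2.2) states that

$$\max_j\frac1K\sum_k\hat\ell_{k,j}\le\frac1K\sum_k\langle p_k,\hat\ell_k\rangle+10G\sqrt{\frac{2\log J}K}.$$

The last term is at most $\zeta$ for $C_0$ large. Hence $K^{-1}\sum_k\ell_{k,j}\le8\zeta$ for every $j$.

**Rounding.** Let $M_j=(w_k^\top A_jw_l)_{k,l\le K}$. Then $\|M_j\|\le1$, $\|M_j\|_F^2\le K$, and

$$\phi_j(d)=\frac1K\sum_k\ell_{k,j}+\frac1{\sqrt K}\sum_k\sigma_k\langle\nabla\phi_j(h),w_k\rangle+\frac{\sigma^\top M_j\sigma-\operatorname{tr}M_j}K .$$

The signs at this node played no role in choosing the path. By the Bessel and Hoeffding inequalities, the middle term exceeds $\zeta$ with probability at most $\exp(-K\zeta^2/(50G^2))$.

The Hanson–Wright inequality (Rudelson and Vershynin 2013) states that

$$\mathbb P\big(|\sigma^\top M\sigma-\operatorname{tr}M|>a\big)\le2\exp\Big(-c\min\Big\{\frac{a^2}{\|M\|_F^2},\frac a{\|M\|}\Big\}\Big).$$

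So the last term exceeds $\zeta$ with probability at most $2e^{-cK\zeta^2}$. For $C_0$ large, a union bound gives $\max_j\phi_j(d)\le10\zeta$ with probability at least $3/4$. The computed values are then at most $11\zeta=\eta-\zeta$, and the test is passed. The overall success probability is at least $1/2$.

**Cost.** The tree has at most $(2J+2K)^{H+1}$ nodes, and $H=O(G^2\eta^{-4}\log J)$. Each node uses $O(JK\zeta^{-1}\log(n/(\zeta\delta)))$ products. Multiplying gives the stated bound. ∎

### B.3. Proof of Theorem 2

Normalize to $L=1$. Then $\overline V\le V\le\overline V+\beta$, and system (3) has $\|A_j\|\le1$ and $\|g_j\|\le2/r$. Whenever $x+rd\in\mathcal X$, Taylor's theorem gives

$$\Big|\frac{f(x+rd,y_j)-\overline V(x)}{r^2}+\frac\epsilon2-\phi_j(d)\Big|\le\frac r6\|d\|^3,\qquad j\in[N].\tag{14}$$

**The system is feasible unless $x$ is acceptable.** Suppose that $x$ is not an $\epsilon$-local minimizer with radius $r$. Then some $d^*$ with $\|d^*\|\le1$ and $x+rd^*\in\mathcal X$ satisfies

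$$V(x+rd^*)<V(x)-\epsilon r^2\le\overline V(x)-\tfrac34\epsilon r^2 .$$

By (14), $\phi_j(d^*)\le-\epsilon/4+r/6<0$ for $j\in[N]$, and clearly $\phi_{N+1}(d^*)\le0$. By Proposition 2, Algorithm 2 stops at such a point with conditional probability at most $1/(3T)$.

**Every step decreases $\overline V$.** Let $d$ be returned, and write $\Pi_{\mathcal X}(x+rd)=x+rd'$. Nonexpansiveness of the projection gives $\|d'\|\le3$. Since $\|x+rd\|^2\le1+\eta r^2$, we have $\|d-d'\|\le\eta r/2$. Hence, for $j\in[N]$,

$$\phi_j(d')\le\eta+\Big(\frac1r+3\Big)\frac{\eta r}2\le2\eta=\frac\epsilon8 .$$

By (14),

$$\overline V(x+rd')-\overline V(x)\le r^2\Big(\frac\epsilon8-\frac\epsilon2+\frac{27r}6\Big)=-\frac{\epsilon r^2}4 .$$

The function $\overline V$ varies by at most 2 on $\mathcal X$, so the algorithm visits at most $T$ points. A union bound shows that the output is correct with probability at least $2/3$.

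**Query counts.** We have $T=O(\epsilon^{-3})$ and $G=O(1/\epsilon)$. Also $N=O(\epsilon^{-3m})$, with a constant depending on $m$ and $\operatorname{diam}(\mathcal Y)$. The constant and linear coefficients in (3) cost $N$ queries per iterate.

Computing each product by (4) and applying Proposition 2 gives the first bound.

Alternatively, apply (4) to the $n$ coordinate vectors at every iterate. This tabulates all $N$ Hessians to any prescribed accuracy with $2nN$ queries, after which Algorithm 1 needs no further queries. The total is at most $(2n+1)NT$, which is the second bound. With full Hessians, $NT$ queries suffice. ∎

### B.4. Proof of Corollary 1

A slice query contains a gradient query, so Theorem 1 bounds $Q$ from below. Parts (a) and (b) follow from Theorem 1(a) and the first bound in Theorem 2.

For (c), Theorem 1(b) applies for every fixed $\gamma\in(7/(2A),1/2]$ and all large $n$. Letting $\gamma$ decrease to $7/(2A)$ gives the exponent $A/(A+14)$. The upper bound is the second bound in Theorem 2.

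For (d), take $\gamma=1/2$ and $n=\lfloor\exp((cL/\epsilon)^{1/7})\rfloor$, with $c$ from Theorem 1(b). For small $\epsilon$, this gives $F(\epsilon)\ge n^{1/3}(\log n)^{-k}\ge n^{1/4}$. ∎
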